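# The Price of Descent in Differentially Private Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much privacy a first-order method must spend if its training loss may never increase. The question comes from the noise schedules of Fay et al. (2023), which are derived from a guaranteed improvement in every step. On smooth convex losses in $d$ dimensions, with $N$ records and privacy budget $\rho$, their excess risk bound is of order $(d/\rho N^2)^{1/3}$, whereas the optimal order is $(d/\rho N^2)^{1/2}$.

For methods that release Gaussian-perturbed gradients, we show that the optimal excess risk under descent is of order $(d/\rho N^2)^{1/2}+(\log(1/\beta)/\rho N^2)^{1/3}$, where $\beta$ is a polynomially small failure probability. Thus the cube root is unavoidable, but the dimension inside it is not. We then give a descent method based on the sparse vector technique that attains the square-root rate up to logarithms. The results extend to strongly convex losses and to methods whose loss may rise by a prescribed amount.

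## 1 Introduction

When the intermediate models of a private training run are sent to the people who hold the data, it is natural to ask that each model be at least as good as the last. Noise-free gradient descent has this property. Private gradient descent generally does not.

The optimal excess empirical risk under $\rho$-zero-concentrated differential privacy is of order $\sqrt{d/(\rho N^2)}$ for convex losses and $d/(\mu\rho N^2)$ for $\mu$-strongly convex ones (Bassily et al., 2014; Bun & Steinke, 2016). Fay et al. (2023) choose each step size and noise level to minimize the *privacy-utility ratio* (PUR), the privacy cost of a step divided by its guaranteed expected improvement. For convex losses this leads to a cube-root rate. They suggest that gradient descent may be to blame, and that another algorithm might do better within their framework.

We ask whether the loss is instead caused by insisting on improvement in every step. To our knowledge, neither a lower bound for private descent methods nor a descent method that beats their convex rate was known. We make four contributions:

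1. We prove that every noisy gradient descent schedule with sufficient expected decrease, including every PUR minimizer, pays the *product* of the dimension and a condition number.
2. We give a simple descent method that pays only their *sum*, up to a logarithm on the second term. It needs the same order of iterations as noise-free gradient descent.
3. We prove a matching lower bound for all descent methods that release Gaussian-perturbed gradients. We also find, up to logarithms, how the cost falls when small increases are tolerated.
4. We give a private descent method whose cost depends only logarithmically on the condition number. Gaussian gradient perturbation is therefore polynomially suboptimal for descent.

Section 2 collects the tools we use. Section 3 states the results, which Table 1 summarizes. Section 4 discusses limitations and Section 5 covers related work. All proofs are in Appendix A.

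## 2 Background

**Convex optimization** A function $F$ is $M$-smooth if $\nabla F$ is $M$-Lipschitz. We write $\theta^*$ for a minimizer and $\mathcal E(\theta)=F(\theta)-F(\theta^*)$ for the excess risk. Smoothness gives $\|\nabla F(\theta)\|^2\le 2M\mathcal E(\theta)$, and $\mu$-strong convexity gives $\|\theta-\theta^*\|^2\le 2\mathcal E(\theta)/\mu$. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).

**Differential privacy** Two datasets are neighbors if they differ in one record.

**Definition 1** (zCDP; Bun & Steinke, 2016). *An algorithm is $\rho$-zCDP if, for all neighbors and all $y>1$, the Rényi divergence of order $y$ between its output laws is at most $y\rho$.*

We use four facts from the same work.

- Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
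- An $\epsilon$-differentially private algorithm is $\epsilon^2/2$-zCDP.
- Costs add under adaptive composition.
- On datasets differing in $n$ records, the output laws have Kullback–Leibler (KL) divergence at most $n^2\rho$.

The *sparse vector technique* takes a sequence of scalar queries of sensitivity $\Delta'$. It perturbs a threshold once by $\mathrm{Lap}(2\Delta'/\epsilon)$ and each query by $\mathrm{Lap}(4\Delta'/\epsilon)$, and reports the first query to fall at or below the threshold. It is $\epsilon$-differentially private regardless of the number of queries (Dwork & Roth, 2014, Theorem 3.23, with signs reversed).

**Probability** A $\chi^2$ variable with $k$ degrees of freedom exceeds $2k+3\ell$ with probability at most $e^{-\ell}$ (Laurent & Massart, 2000). For any event $A$, data processing gives

$$\mathrm{KL}(P\|P')\ge P(A)\log\frac1{P'(A)}-\log2. \tag{1}$$

## 3 The Price of Descent

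We minimize $F(\theta)=\frac1N\sum_n f(\theta;x_n)$ over $\mathbb R^d$, where $\|\nabla f(\theta;x)-\nabla f(\theta;x')\|\le2L$ for all $\theta,x,x'$. This holds for differentiable $L$-Lipschitz losses, with or without a regularizer. The gradient then has sensitivity $\Delta=2L/N$.

Privacy is required on all datasets. Accuracy and descent are required when $F$ is *admissible*: convex and $M$-smooth, with a minimizer of norm at most $R$. In the strongly convex case, admissible functions are also $\mu$-strongly convex, and $\kappa=M/\mu$. These constants are known to the algorithm.

**Definition 2** (First-order and Gaussian methods). *A first-order method has a fixed horizon $T$, starts at $\theta_0=0$, and computes $\theta_{t+1}$ from $\nabla F(\theta_0),\dots,\nabla F(\theta_t)$ and internal randomness. It is Gaussian with budget $\rho$ if it sees only*

$$g_t=\nabla F(\theta_t)+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,\sigma_t^2I),$$

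*where $\sigma_t\in(0,\infty]$ is chosen from past observations and $\sum_t\Delta^2/(2\sigma_t^2)\le\rho$ on every run.*

A Gaussian method may use momentum, averaging, preconditioning or any other update. A method that finishes early repeats its last iterate.

**Definition 3** (Descent). *A first-order method is an $(\alpha,\beta)$-descent method with slack $\gamma$ if, for every admissible $F$, with probability at least $1-\beta$,*

$$\mathcal E(\theta_T)\le\alpha\qquad\text{and}\qquad F(\theta_t)\le F(\theta_{t'})+\gamma\quad\text{for all }t'<t\le T.$$

*The slack is zero unless stated otherwise.*

It matters that the data are accessed only at the iterates. Otherwise one could run any optimizer in the background and test its output once.

### 3.1 Main Idea

To treat both cases together, let $r=R$ in the convex case and $r=\sqrt{\alpha/\mu}$ in the strongly convex case. Set

$$\rho_0=\frac{\Delta^2r^2}{\alpha^2},\qquad Q=\frac{Mr^2}{\alpha},\qquad\Lambda=\log\frac Q\beta .$$

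Up to a constant, $\rho_0$ is the cost of measuring one directional derivative to accuracy $\alpha/r$. The quantity $Q$ is a condition number, equal to $\kappa$ in the strongly convex case.

Descent involves two tasks. *Finding* good directions is a $d$-dimensional task, but its errors average out over the run, so it costs about $\rho_0d$ in total. *Checking* that a direction still points downhill is one-dimensional, but it must be repeated about $Q$ times. Gradient descent uses one noisy vector for both tasks and pays $\rho_0dQ$. Separating the tasks costs $\rho_0(d+Q)$. Paying only for the checks that fail costs about $\rho_0d$.

| Methods | $\rho/\rho_0$ | Excess risk, convex | Excess risk, strongly convex |
|---|---|---|---|
| Gradient descent with sufficient decrease (Prop. 1) | $dQ$ | $(d/B)^{1/3}$ | $d\kappa/B$ |
| Gaussian descent (Props. 2, 3) | $d+Q$ | $(d/B)^{1/2}+B^{-1/3}$ | $(d+\kappa)/B$ |
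| Private first-order descent (Props. 3, 4) | $d$ | $(d/B)^{1/2}$ | $d/B$ |
| All private algorithms | $d$ | $(d/B)^{1/2}$ | $d/B$ |

Table 1: Orders of growth with $B=\rho N^2$, omitting logarithms and scale parameters. The first row is a lower bound. The other rows are both upper and lower bounds.

Throughout, $d\ge2$, $\beta\le1/20$ and $0\le\gamma\le\alpha<MR^2/2$. The notations $O$ and $\Omega$ hide absolute constants. The lower bounds also assume

$$Q\ge5000,\qquad \alpha\le Lr/600,\qquad\text{and, in the strongly convex case, } r\le R/5. \tag{2}$$

### 3.2 Schedules for gradient descent

We begin with the update $\theta_{t+1}=\theta_t-\eta_tg_t$, $\eta_t\ge0$. A schedule has *sufficient decrease* with constant $c>0$ if, for every $t<T$,

$$\mathbb E[F(\theta_t)-F(\theta_{t+1})\mid\text{past}]\ge c\,\eta_t\|\nabla F(\theta_t)\|^2. \tag{3}$$

Any PUR minimizer based on a descent lemma of the form $\eta_t\|\nabla F(\theta_t)\|^2-\eta_t^2A_t$ satisfies Equation 3 with $c=1/2$. The reason is that the privacy cost does not involve $\eta_t$, so the minimizer maximizes this quadratic.

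**Proposition 1** (Schedules pay the product). *Assume Equation 2. There is an admissible quadratic $F$ with the following property. Every schedule that satisfies Equation 3 and achieves $\mathcal E(\theta_T)\le\alpha$, in expectation or with probability $1-\beta$, has*

$$\mathbb E\sum_{t<T}\frac{\Delta^2}{2\sigma_t^2}=\Omega(c^3\rho_0\,dQ).$$

*This holds even if $\eta_t$ and $\sigma_t$ are chosen adaptively with full knowledge of $F$.*

In particular, the bound applies to the idealized schedule of Fay et al., which observes the gradient norm for free.

### 3.3 Gated descent

All our methods run in stages that halve the excess risk. Let $I$ be the least integer with $2^I\alpha\ge MR^2/2$. The stages are indexed $j=I,I-1,\dots,1$. Stage $j$ has risk bound $b=2^j\alpha$, failure probability $\beta'=2^{-j}\beta$, and a ball $\mathcal B$ of diameter $D$.

In the convex case, $\mathcal B$ has center $0$ and radius $R$. In the strongly convex case, it is centered at the stage's first iterate and has radius $\sqrt{2b/\mu}$. A stage *starts well* if $F$ is admissible and its first iterate has $\mathcal E\le b$. In that case $\theta^*\in\mathcal B$. Define

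$$q=\frac{MD^2}{b},\qquad a=\frac b{32},\qquad\lambda=\frac a{MD^2},\qquad S(\theta,z)=\langle\nabla F(\theta),\theta-z\rangle.$$

A *step toward $z$* replaces $\theta$ by $\theta^+=\theta+\lambda(z-\theta)$.

**Lemma 1.** *For admissible $F$ and $\theta,z\in\mathcal B$,*

$$\lambda\big(S(\theta,z)-a/2\big)\le F(\theta)-F(\theta^+)\le\lambda S(\theta,z).$$

A *gated stage* starts a second sequence $z_t$ at the current iterate and performs $n=\lceil1056q\rceil$ iterations of

$$\theta_{t+1}=\begin{cases}\theta_t+\lambda(z_t-\theta_t)&\text{if }\langle g_t,\theta_t-z_t\rangle>2a,\\ \theta_t&\text{otherwise,}\end{cases}\qquad z_{t+1}=\Pi_{\mathcal B}\Big(z_t-\frac{g_t}{4M}\Big).$$

Here $\Pi_{\mathcal B}$ is the projection onto $\mathcal B$, and the noise level is given by

$$\frac1{\sigma^2}=\frac{16d}{Mb}+\frac{2D^2\ell}{a^2},\qquad\ell=\log\frac{5n}{\beta'}. \tag{4}$$

**Lemma 2.** *If a gated stage starts well, then with probability at least $1-\beta'$ the loss never increases during it and it ends with $\mathcal E\le b/2$.*

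**Proposition 2** (Gaussian upper bound). *Gated stages give a Gaussian $(\alpha,\beta)$-descent method that is $\rho$-zCDP, with budget*

$$\rho=O\big(\rho_0(d+Q\Lambda)\big).$$

*It uses $O(MR^2/\alpha)$ iterations in the convex case and $O(\kappa\log(MR^2/\alpha))$ in the strongly convex case.*

Three features explain the improvement.

- The noise accumulates in $z_t$, where no gradient is evaluated.
- The direction $z_t-\theta_t$ is fixed before $\zeta_t$ is drawn. The gate therefore sees only one coordinate of the noise.
- The two terms of Equation 4 pay for finding and for checking. When $d\ge Q\Lambda$, finding dominates the total and descent costs only a constant factor.

### 3.4 Lower bounds

**Proposition 3** (Lower bounds). *Assume Equation 2.*

*(a) Every Gaussian $(\alpha,\beta)$-descent method with slack $\gamma$ has budget*

$$\rho=\Omega\Big(\rho_0\Big(d+\min\Big\{Q,\frac\alpha\gamma\Big\}\log\frac1\beta\Big)\Big),$$

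*where $\alpha/0=\infty$. This holds even if descent is required only up to the first iterate with $\mathcal E\le\alpha$.*

*(b) If $\alpha\ge\Delta r$, every $\rho$-zCDP algorithm that achieves $\mathcal E\le\alpha$ with probability $1-\beta$ on admissible problems has $\rho=\Omega(\rho_0d)$.*

Part (b) and the term $d$ in part (a) are standard packing bounds. For the new term, we hide a wall in one of about $Q$ thin layers between the start and the minimizer. The wall cannot be seen from earlier layers, and crossing it raises the loss. The method must therefore pay for a separate test in most layers.

For $\gamma=0$ and $\beta\le1/Q$, Propositions 2 and 3 agree up to constants. Solving for $\alpha$ shows that, in this regime, the optimal excess risk of Gaussian descent has order

$$\frac{LR\sqrt d}{N\sqrt\rho}+\Big(\frac{L^2MR^4\log(1/\beta)}{\rho N^2}\Big)^{1/3}\qquad\text{or}\qquad\frac{L^2\big(d+\kappa\log(1/\beta)\big)}{\mu\rho N^2}$$

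in the convex and strongly convex cases, respectively.

Subsampling does not remove the new term if per-step costs are added. Our hard datasets consist of identical records, so mini-batch averages equal the full gradient. An unbiased mini-batch release also still costs at least $\Delta^2/(2\sigma_t^2)$. Indeed, replacing one record can move its mean by $\Delta$, and any law with mean $m'$ has KL divergence at least $\|m'-m\|^2/(2\sigma_t^2)$ from $\mathcal N(m,\sigma_t^2I)$.

### 3.5 Descent at the unrestricted rate

The sparse vector technique charges only when the gate closes. To exploit this, we need targets $z$ that are rejected rarely. Cutting planes supply them.

A *sparse stage* keeps a convex body $\mathcal K$, initially $\mathcal B$, and always takes $z$ to be its centroid. To *cut with $g$* is to replace $\mathcal K$ by $\{v\in\mathcal K:\langle g,v-z\rangle\le0\}$. Set

$$K=\lceil2d\log(16q)\rceil,\qquad n=\lceil2048q\rceil+K,\qquad\ell=\log\frac{4n}{\beta'},\qquad\sigma^2=\frac{a^2}{2D^2\ell}.$$

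The stage repeats the following round, stopping after $K$ cuts or $n$ iterations.

1. Draw $\xi\sim\mathrm{Lap}(a/(4\ell))$.
2. At iteration $t$, draw $\xi_t\sim\mathrm{Lap}(a/(2\ell))$. If $S(\theta_t,z)+\xi_t>2a+\xi$, step toward $z$ and repeat this item.
3. Otherwise stay at $\theta_t$ and cut with $\nabla F(\theta_t)+\zeta$, where $\zeta\sim\mathcal N(0,\sigma^2I)$.

**Proposition 4** (Near-optimal private descent). *There is a first-order $(\alpha,\beta)$-descent method whose iterates are jointly $\rho$-zCDP with*

$$\rho=O(\rho_0\,d\,\Lambda^3).$$

*Its iteration count is at most $O(\Lambda^2)$ times the bound in Proposition 2.*

Equivalently, its excess risk is $O(LR\sqrt{d\Lambda^3/\rho}/N)$ for convex losses and $O(L^2d\Lambda^3/(\mu\rho N^2))$ for strongly convex ones. By Proposition 3(b), this is optimal up to logarithms among all private algorithms.

### 3.6 Descent with slack

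The same cuts show that the dependence on $\gamma$ in Proposition 3(a) is correct up to logarithms.

**Proposition 5** (Slack trade-off). *There is a Gaussian $(\alpha,\beta)$-descent method with slack $\gamma$ that is $\rho$-zCDP, with budget*

$$\rho=O\Big(\rho_0\Big(d+\min\Big\{Q,\frac\alpha\gamma\Big\}\Big)\Lambda^2\Big).$$

So when $Q\gg d$, a Gaussian method can reach the unrestricted rate with rises of about $\alpha/d$ in its training curve, and it cannot with much smaller ones.

## 4 Discussion and Future Work

The cube-root rate has two separate causes. Its dimension factor comes from stepping along the noisy gradient. Its exponent comes from checking descent through Gaussian releases that are each charged in full. A better update rule removes the first cause, while the second requires a different privacy mechanism or analysis.

The results have limits. Proposition 3(a) concerns high-probability descent without a gradient-norm oracle. We treat expected descent with an oracle only for gradient descent, in Proposition 1. Amplification by hiding iterates is not covered. We have not optimized constants or run experiments. The gated method needs only $O(d)$ operations per iteration beyond the gradient, but Propositions 4 and 5 use exact centroids, and we claim no running-time bound for them.

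It remains open whether the logarithms in Proposition 4 are necessary, and whether a method as simple as the gated one can attain its rate.

## 5 Related Work

**Private descent** Fay et al. (2023) and Menart et al. (2024) scale the noise to the gradient norm. Lee & Kifer (2018) select step sizes privately and reduce the noise when no candidate improves the loss. Chen & Lee (2020) and Gao & Wright (2023) use the sparse vector technique for backtracking along a noisy gradient, which evaluates the loss at trial points. Gao & Wright prove a decrease in every step with high probability, for non-convex losses, by keeping the whole noise vector small. Our methods control the noise only along single directions.

**Monotone stochastic optimization** Balles et al. (2017) and Papini et al. (2017) choose batch sizes to maximize improvement per sample, the statistical analogue of the PUR. Bollapragada et al. (2018) test for descent through an inner product. Mhammedi (2021) obtains monotone risk for learners that may evaluate any hypothesis. Chen (2021) proves lower bounds for one-dimensional bandits whose *actions* must be monotone. Our stopped change of measure is in the same spirit, but our iterates can jump or reverse direction, which requires an additional covering argument.

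**Techniques** Moving the query point toward an auxiliary sequence underlies the anytime conversion of Cutkosky (2019) and, with exact line search, the method of Nesterov et al. (2021). Marsden et al. (2025) show that cutting planes tolerate isotropic gradient noise, without privacy or descent requirements. Bounding the number of sparse-vector charges by a shrinking potential comes from private query release (Roth & Roughgarden, 2010; Hardt & Rothblum, 2010). Our upper bounds build on these three ideas.

## A Proofs

For the lower bounds, let $s=R/3$ in the convex case and $s=\sqrt2\,r$ in the strongly convex case. Put $\nu=2\alpha/s^2$. Under Equation 2,

$$r/3\le s\le\sqrt2\,r,\qquad3s\le R,\qquad\nu\le M/2,$$

and $\nu=\mu$ in the strongly convex case. Superscripts in parentheses denote coordinates.

### A.1 Proposition 1

*Proof.* Take

$$F(\theta)=\frac\nu2(\theta^{(1)}-2s)^2+\frac M2\sum_{i\ge2}(\theta^{(i)})^2,$$

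so that $F(0)=4\alpha$. Let $G_t=\|\nabla F(\theta_t)\|$ and let $U_t$ be the left side of Equation 3. Expanding the quadratic gives

$$c\,\eta_tG_t^2\le U_t\le\eta_tG_t^2-\tfrac12(d-1)M\eta_t^2\sigma_t^2.$$

Since $F(\theta_t)$ is a nonnegative supermartingale, $\mathbb E\sum_tU_t\le4\alpha$. Hence

$$\mathbb E\sum_t\eta_tG_t^2\le\frac{4\alpha}c,\qquad\mathbb E\sum_t\eta_t^2\sigma_t^2\le\frac{8\alpha}{c(d-1)M}.$$

Let $X_t=|\theta_t^{(1)}-2s|$. Then $X_0=2s$ and $\mathbb EX_T^2\le4s^2$. Accuracy in expectation gives $\mathbb EX_T\le s$. Accuracy with probability $1-\beta$ gives $\mathbb EX_T\le s+2s\sqrt\beta\le3s/2$, by Cauchy–Schwarz.

Jensen's inequality gives $\mathbb E[X_{t+1}\mid\text{past}]\ge X_t-\eta_tG_t$. In both cases, therefore, $\mathbb E\sum_t\eta_tG_t\ge s/2$. Now write

$$\eta_tG_t=(\eta_tG_t^2)^{1/2}(\eta_t^2\sigma_t^2)^{1/4}(\sigma_t^{-2})^{1/4}$$

and apply Hölder's inequality. This yields

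$$\mathbb E\sum_t\sigma_t^{-2}\ge\frac{c^3(d-1)Ms^4}{2048\,\alpha^3}.$$

Multiplying by $\Delta^2/2$ and using $s\ge r/3$ completes the proof. ∎

### A.2 Lemma 1

*Proof.* The upper bound is convexity. Smoothness gives the lower bound $\lambda S-M\lambda^2D^2/2$, and $M\lambda D^2=a$. ∎

### A.3 Lemma 2

*Proof.* Number the stage's iterations $0,\dots,n-1$. The points $\theta_t,z_t\in\mathcal B$ are fixed before $\zeta_t$ is drawn, and $\sigma^2\le a^2/(2D^2\ell)$. By the Gaussian and $\chi^2$ tail bounds, the following all hold except with probability $(4n+1)e^{-\ell}\le\beta'$:

$$|\langle\zeta_t,\theta_t-z_t\rangle|\le a,\qquad|\langle\zeta_t,z_t-\theta^*\rangle|\le a\qquad\text{for all }t,$$

$$\sum_t\|\zeta_t\|^2\le\sigma^2(2nd+3\ell)\le\frac{nMb}8+\frac{3a^2}{2D^2}\le\frac{nMb}4.$$

The last step uses $b\le MD^2$, which holds in every stage. We work on this event.

Write $S_t=S(\theta_t,z_t)$ and $\mathcal E_t=\mathcal E(\theta_t)$. If the gate is closed, then $S_t\le3a$. If it is open, then $S_t>a$, and by Lemma 1 the loss falls by at least $\lambda S_t/2$. So the loss never increases. Its total decrease is at most $b$, which gives

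$$\sum_tS_t\le3na+2b/\lambda=3na+64MD^2.$$

Next, expand $\|z_{t+1}-\theta^*\|^2$, use that projection is nonexpansive, and telescope:

$$\sum_t\langle g_t,z_t-\theta^*\rangle\le2MD^2+\frac1{8M}\sum_t\|g_t\|^2\le2MD^2+\frac12\sum_t\mathcal E_t+\frac{nb}{16}.$$

The second inequality uses $\|g_t\|^2\le4M\mathcal E_t+2\|\zeta_t\|^2$.

By convexity,

$$\mathcal E_t\le\langle\nabla F(\theta_t),\theta_t-\theta^*\rangle\le S_t+\langle g_t,z_t-\theta^*\rangle+a.$$

Summing and inserting the two bounds, we get

$$\frac12\sum_t\mathcal E_t\le4na+66MD^2+\frac{nb}{16}\le\frac{nb}4.$$

Since the loss never increases, $\mathcal E_n\le\frac1n\sum_t\mathcal E_t\le b/2$. ∎

### A.4 Proposition 2

*Proof.* The first stage starts well because $\mathcal E(0)\le MR^2/2$. By Lemma 2 and induction, all stages succeed except with probability $\sum_j2^{-j}\beta\le\beta$. The last one then ends with $\mathcal E\le\alpha$.

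In stage $j$ we have $q=4Q2^{-j}$ in the convex case and $q=8Q$ in the strongly convex case. Summing $n=O(q)$ over the stages gives the iteration counts. In both cases,

$$1\le q\le8Q,\qquad\Delta^2D^2/b^2\le8\cdot2^{-j}\rho_0. \tag{5}$$

By Equation 4, stage $j$ costs

$$\frac{n\Delta^2}{2\sigma^2}=O\Big(\frac{\Delta^2D^2}{b^2}(d+q\ell)\Big),\qquad\ell=O(\Lambda+j). \tag{6}$$

Summing over $j$ gives the budget. The noise levels are deterministic, so composition gives $\rho$-zCDP. ∎

### A.5 Proposition 3

*Proof.* For a Gaussian method, let $V=2\rho/\Delta^2$, so that $\sum_t\sigma_t^{-2}\le V$. Let $\tau\le T$ be a stopping time of the iterates. Let $P$ and $P'$ be the laws of the internal randomness and $(g_t)_{t<\tau}$ under objectives $F$ and $F'$. The chain rule gives

$$\mathrm{KL}(P\|P')=\mathbb E_P\sum_{t<\tau}\frac{\|\nabla F(\theta_t)-\nabla F'(\theta_t)\|^2}{2\sigma_t^2}. \tag{7}$$

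**The dimension term and part (b).** Take $f(\theta;x)=\frac\nu2\|\theta\|^2-\langle x,\theta\rangle$ with $\|x\|\le L$. Draw $v$ uniformly from the ball of radius $3s$ about $0$. Let $n=\lceil3\nu sN/L\rceil\le N$ records equal $\nu Nv/n$, and let the others be zero.

Then $\mathcal E(\theta)=\frac\nu2\|\theta-v\|^2$, so an accurate output lies within distance $s$ of $v$. The output on the all-zero dataset is independent of $v$ and lies that close with probability at most $3^{-d}$. By Equation 1, the KL divergence between the two output laws, averaged over $v$, is at least

$$0.95\,d\log3-\log2\ge d/2.$$

For a Gaussian method, Equation 7 bounds this divergence by $V(3\nu s)^2/2=18V\alpha^2/s^2$. For a general $\rho$-zCDP algorithm it is at most $n^2\rho$, and $n\le24\alpha/(s\Delta)$ when $\alpha\ge\Delta r$. Both bounds give $\rho=\Omega(\rho_0d)$.

**The walls.** Set

$$J=\Big\lfloor\min\Big\{\frac{Ms^2}{512\alpha},\frac{64\alpha}\gamma\Big\}\Big\rfloor\ge1,\qquad w=\frac sJ,\qquad W=\frac{256\alpha}s.$$

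Then $W/w\le M/2$ and $\gamma\le Ww/4$. Let $h$ vanish on $(-\infty,0]$ and have derivative $W\min\{y/w,1\}$ at $y>0$. It is convex and $M/2$-smooth, and $h(y)\ge Wy/2$ for $y\ge w$.

For $i\in\{1,2\}$ and $0\le j<J$, define

$$F_0(\theta)=\frac\nu2\big\|\theta-(2s,2s,0,\dots,0)\big\|^2,\qquad F_{ij}(\theta)=F_0(\theta)+h(\theta^{(i)}-jw).$$

Their minimizers lie in $[0,2s]^2\times\{0\}^{d-2}$, so all are admissible. Their gradients differ by at most $\sqrt2W\le2L$. They therefore arise from a single loss whose records are the labels $0$ and $(i,j)$, with all $N$ records equal. Write $P_0$ and $P_{ij}$ for the corresponding laws.

Let $\psi(\theta)=\max\{\theta^{(1)},\theta^{(2)}\}$. Each function is separable, and at least one of its first two coordinates has no wall. Hence, for every function in the family,

$$\psi(\theta)<s\quad\Longrightarrow\quad\mathcal E(\theta)>\nu s^2/2=\alpha. \tag{8}$$

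Let $\tau_j$ be the first time that $\psi(\theta_t)\ge(j+1)w$. Let $A_{ij}$ be the event that all of the following hold:

- $\tau_j\le T$;
- coordinate $i$ attains the maximum in $\psi(\theta_{\tau_j})$;
- $F_{ij}(\theta_{\tau_j})>F_{ij}(\theta_t)+\gamma$ for some $t<\tau_j$.

By Equation 8, no iterate before $\tau_j$ is accurate. So $A_{ij}$ violates even the weakened descent requirement for $F_{ij}$, and $P_{ij}(A_{ij})\le\beta$.

**Any accurate path violates most walls.** Fix a path with $\psi(\theta_T)\ge s$, so that every $\tau_j\le T$. Call $j$ *harmless* if neither $A_{1j}$ nor $A_{2j}$ occurs. We claim that at most $J/4$ indices are harmless.

Put $t_0=0$. Given $t_{k-1}$, let $j_k$ be the least harmless index with $j_kw\ge\psi(\theta_{t_{k-1}})$, and stop if there is none. Put

$$t_k=\tau_{j_k},\qquad w_k=\psi(\theta_{t_k})-j_kw\ge w.$$

At time $t_{k-1}$ the function $\psi$ is at its running maximum, so $t_k>t_{k-1}$.

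Let $i$ be a maximizing coordinate at time $t_k$. The wall of $F_{ij_k}$ vanishes at $\theta_{t_{k-1}}$ and equals $h(w_k)$ at $\theta_{t_k}$. Since $j_k$ is harmless,

$$F_0(\theta_{t_{k-1}})-F_0(\theta_{t_k})\ge h(w_k)-\gamma\ge Ww_k/4.$$

The left sides telescope to at most $F_0(0)=8\alpha$, so $\sum_kw_k\le s/8$.

By construction, every harmless $j$ has $jw\in[j_kw,\,j_kw+w_k)$ for some $k$. That interval contains at most $2w_k/w$ multiples of $w$. The number of harmless indices is thus at most $s/(4w)=J/4$, as claimed.

By Equation 8, $\psi(\theta_T)\ge s$ with $P_0$-probability at least $1-\beta$. Therefore

$$\sum_{i,j}P_0(A_{ij})\ge0.95\cdot\tfrac34J\ge0.7J.$$

**Each layer is paid for separately.** The event $A_{ij}$ is determined by the internal randomness and the observations before $\min\{\tau_j,T\}$. At those times, $\nabla F_{ij}-\nabla F_0$ has norm at most $W$ and vanishes unless $jw<\psi(\theta_t)<(j+1)w$. Equations 1 and 7 give

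$$P_0(A_{ij})\log\frac1\beta-\log2\le\frac{W^2}2\,\mathbb E_0\sum_{t<T}\sigma_t^{-2}\,\mathbf 1\{jw<\psi(\theta_t)<(j+1)w\}.$$

The layers are disjoint. Summing over $i$ and $j$ and using $\beta\le1/20$, we obtain

$$W^2V\ge J\Big(0.7\log\frac1\beta-2\log2\Big)\ge\frac J5\log\frac1\beta.$$

Since $J=\Omega(\min\{Q,\alpha/\gamma\})$ and $\Delta^2/W^2=\Omega(\rho_0)$, this gives the second term of part (a). The larger of the two terms is at least half their sum. ∎

### A.6 Lemma 3

The remaining proofs share the following volume bound.

**Lemma 3.** *In a stage that starts well, let $\mathcal C=\theta^*+(16q)^{-1/2}(\mathcal B-\theta^*)$. Then $\mathcal C\subseteq\mathcal B$ and $\mathcal E\le a$ on $\mathcal C$. After $K$ cuts with nonzero vectors, $\operatorname{vol}\mathcal K<\frac12\operatorname{vol}\mathcal C$.*

*Proof.* The inclusion follows from convexity of $\mathcal B$. For $v\in\mathcal C$, smoothness gives $\mathcal E(v)\le MD^2/(32q)=a$. By Grünbaum's inequality,

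$$\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal B}\le(1-1/e)^K\le(16q)^{-0.9d}<\tfrac12(16q)^{-d/2}=\frac{\operatorname{vol}\mathcal C}{2\operatorname{vol}\mathcal B}.\qquad∎$$

All cut vectors below contain Gaussian noise and are almost surely nonzero.

### A.7 Proposition 4

*Proof.* If $d\ge Q$, Proposition 2 already gives the claim. Otherwise we use sparse stages.

**Privacy.** On every dataset, the iterates and centroids of a stage remain in $\mathcal B$. Given the earlier outputs, the points a round can query are fixed: they are $z+(1-\lambda)^i(\theta-z)$ for $i\ge0$, where $\theta$ is the round's first iterate. Each query $S(\cdot,z)$ has sensitivity at most $\Delta D$.

The stopping index is therefore an output of the sparse vector technique with $\epsilon=8\Delta D\ell/a$, and it costs $32\Delta^2D^2\ell^2/a^2$. The cut vector costs $\Delta^2D^2\ell/a^2$. These outputs determine all the iterates. Hence a stage costs at most $33K\Delta^2D^2\ell^2/a^2$.

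Since $d<Q$, we have $K=O(d\Lambda)$ and $\ell=O(\Lambda+j)$. Summing with Equation 5 gives $\rho=O(\rho_0d\Lambda^3)$. Summing $n=O(q+d\Lambda)$ gives the iteration count, because there are $O(\Lambda)$ stages in the convex case.

**Descent.** Suppose the stage starts well. It draws at most $2n$ Laplace variables. All have magnitude at most $a/2$, except with probability $2ne^{-\ell}=\beta'/2$.

On this event, steps occur only when $S>a$, and cuts only when $S\le3a$. By Lemma 1, each step lowers the loss by at least $\lambda a/2=b/(2048q)$. So the loss never increases, there are at most $2048q$ steps, and all $K$ cuts are made.

**Accuracy.** Call $v\in\mathcal C$ *undisturbed* if $\langle\zeta,v-z\rangle\le a$ at every cut. A fixed $v$ fails this with probability at most $Ke^{-\ell}$. By Fubini's theorem and Markov's inequality, at least half the volume of $\mathcal C$ is undisturbed, except with probability $2Ke^{-\ell}\le\beta'/2$.

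Suppose both events hold and the stage ends with $\mathcal E>b/2=16a$. Then every iterate of the stage has $\mathcal E>16a$. For an undisturbed $v$ and a cut made at $\theta$, convexity gives

$$\langle\nabla F(\theta)+\zeta,v-z\rangle\le F(v)-F(\theta)+S(\theta,z)+a\le(a-16a)+3a+a<0.$$

So half of $\mathcal C$ survives all the cuts, contradicting Lemma 3. The stage thus satisfies the conclusion of Lemma 2, and the induction in Section A.4 finishes the proof. ∎

### A.8 Proposition 5

*Proof.* As before, we may assume $d<Q$. We run a gated stage when $\gamma\le b/q$, and the following stage otherwise.

**The stage.** Keep $\mathcal K$, $z$ and $K$ as in a sparse stage, and set

$$m=\Big\lfloor\frac{32q\gamma}b\Big\rfloor,\qquad n=\Big\lceil\frac{64b}\gamma\Big\rceil+K,\qquad\ell=\log\frac{4nm}{\beta'},\qquad\sigma^2=\frac{ma^2}{2D^2\ell}.$$

Put $p=m\lambda a$. Since $b/q<\gamma\le b$, we have $32\le m\le32q$ and $\gamma/64\le p\le\gamma/32\le a$.

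The stage maintains a *base point*, initially its first iterate. A *probe* starts at the base point $y_0$. Let $y_1,y_2,\dots$ be the results of successive steps toward $z$. After observing the noisy gradient $g_i$ at $y_i$, the probe computes $Z_i=\sum_{k\le i}\langle g_k,y_k-z\rangle$ and applies the first rule that fits.

1. If $Z_i\ge3ma$, move to $y_{i+1}$, make it the base point, and end the probe.
2. If $Z_i\le-3ma$ or $i=m-1$, return to $y_0$, cut with $\sum_{k\le i}g_k$, and end the probe.
3. Otherwise move to $y_{i+1}$ and continue.

The stage ends after $K$ cuts or $n$ probes.

**Noise bounds.** Suppose the stage starts well. For the analysis, draw all $m$ noise vectors at the start of each probe, when $z$ and the $y_k$ are already fixed. The sums

$$\sum_{k\le i}\langle\zeta_k,y_k-z\rangle\qquad\text{and}\qquad\sum_{k\le i}\langle\zeta_k,v-z\rangle\quad(v\in\mathcal C)$$

are conditionally Gaussian with mean zero and variance at most $m^2a^2/(2\ell)$.

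All sums of the first kind have magnitude at most $ma$, except with probability $2nme^{-\ell}=\beta'/2$. Call $v$ undisturbed if all its sums of the second kind are at most $ma$. As in Section A.7, half of $\mathcal C$ is undisturbed except with probability $\beta'/2$. We work on these two events.

**Slack.** Summing Lemma 1 along a probe gives

$$|F(y_0)-F(y_{i+1})-\lambda Z_i|\le\tfrac32p.$$

So rule 1 lowers the base loss by at least $p$. It applies at most $64b/\gamma$ times, and all $K$ cuts are made.

Points reached by rule 3 have loss within $9p/2\le\gamma/2$ of the base loss. In gated stages, regard each iterate as its own base point. Over the whole run the base loss never increases, and every iterate is within $\gamma/2$ of it. This proves the slack bound.

**Accuracy.** Suppose the stage ends with $\mathcal E>16a$. Then every queried point has $\mathcal E>16a-9p/2>11a$. For an undisturbed $v$, convexity and Lemma 3 give

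$$\Big\langle\sum_{k\le i}g_k,\,v-z\Big\rangle\le\sum_{k\le i}\big(F(v)-F(y_k)+S(y_k,z)\big)+ma\le-10a(i+1)+Z_i+2ma.$$

Under rule 2, either $Z_i\le-3ma$, or $i+1=m$ and $Z_i<3ma$. The right side is negative in both cases. So half of $\mathcal C$ survives, contradicting Lemma 3. Each stage therefore halves the risk bound, and the induction in Section A.4 applies.

**Cost.** The stage makes at most $nm$ Gaussian releases, at total cost at most $n\Delta^2D^2\ell/a^2$. Together with Equations 5 and 6, this shows that stage $j$, of either kind, costs

$$O\Big(2^{-j}\rho_0\big(d\Lambda+\min\{Q,2^j\alpha/\gamma\}\big)(\Lambda+j)\Big).$$

The terms containing $d$ sum to $O(\rho_0d\Lambda^2)$. The remaining terms sum to $O(\rho_0\min\{Q,\alpha/\gamma\}\Lambda^2)$ over $j\le\log_2Q$, and to $O(\rho_0\Lambda)$ over larger $j$. This gives the stated budget, and composition gives $\rho$-zCDP. ∎
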